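# A Short Convergence Proof for Minorize-Maximization with Tier Separation in Spatial Aloha Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study Minorize-Maximization with Tier Separation (MMTS), the algorithm of Xu, Liang, Boudreau, and Seyedmehdi for maximizing α-fair utility in multi-tier multi-rate spatial Aloha networks. Their main theorem states that the utility of the iterates converges to the utility of a Karush-Kuhn-Tucker (KKT) point. Its proof derives separate lower bounds for $0\le\alpha<1$, $\alpha=1$, and $\alpha>1$, compares their gradients with that of the utility, and then invokes a general convergence theorem. We show that the three bounds are a single inequality, which follows from two applications of Jensen's inequality to a throughput ratio. This gives a short, self-contained proof for all $\alpha\ge0$ at once, in which the gradient of the utility is never computed. As in the original setting, the minimum transmission probabilities are positive and the one-dimensional sub-problems are solved exactly.**

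***Index Terms*—Spatial Aloha networks, α-fairness, minorize-maximization, convergence, Jensen's inequality.**

## I. Introduction

Random access lets a large population of wireless devices share a channel with little coordination. The spatial Aloha model [2], [3] describes such a network through the statistics of its node locations. When the transmitter-receiver (T-R) pairs differ in power and link length, it is natural to group them into tiers and give each tier its own transmission probability. Since every tier interferes with every other, choosing these probabilities fairly is in general a non-convex problem.

Xu, Liang, Boudreau, and Seyedmehdi [1] introduced MMTS for this problem. Each iteration replaces the α-fair utility with a lower bound that separates over the tiers, and then solves one scalar problem per tier. Their main result [1, Theorem 6] is that the utility converges to its value at a KKT point.

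Most of the work in that proof lies in the lower bounds. For $0\le\alpha<1$, the bound is a tangent plane obtained from a composition rule for convex functions. For $\alpha=1$, it comes from the convexity of LogSumExp. For $\alpha>1$, it combines Jensen's inequality with a rescaled arithmetic-geometric mean inequality, through four auxiliary families of coefficients. The gradient of each bound is then compared with the gradient of the utility, and the conclusion is drawn from [5].

In this work, we compare the old and new throughput of a tier through their *ratio*. This ratio is an average of products of $N+1$ factors, where $N$ is the number of tiers, and each factor involves only one transmission probability. The change in α-fair utility depends on the new throughput only through this ratio, so one estimate serves every α.

The contributions of this paper are the following:

- We prove one lower bound on the utility gain, valid for all $\alpha\ge0$ and all positive arguments. Its proof consists of two displayed lines, with no case distinction.
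- We show that all three update rules of MMTS maximize this bound. They differ only in the value of the exponent $\min\{0,(N+1)(1-\alpha)\}$.
- We deduce [1, Theorem 6] in its original setting of positive minimum probabilities and exact updates, from any feasible initial point. The proof also shows that every limit point of the iterates is a KKT point. It uses no lemma of [1] and no external convergence theorem.

Section II reviews earlier work, and Section III states the problem and the algorithm. Section IV presents the lower bound, Section V establishes convergence, and Section VI concludes.

## II. Related Works

In this section, we place the theorem in context and identify the ideas that our proof borrows.

### A. Spatial Aloha Networks

The optimization of a common transmission probability in Poisson networks was studied in [2], [3], and proportionally fair access with local information in [4]. The multi-tier multi-rate formulation, the MMTS algorithm, and its three lower bounds are due to [1], which contains the only earlier proof of the theorem known to us. We leave the algorithm unchanged and simplify its analysis.

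### B. Minorize-Maximization Framework

Bounding the logarithm of a mixture by Jensen's inequality is the basic step of the EM algorithm [6]. Separating variables by convexity is associated with De Pierro [7]. Lange and Zhou [8] build separable bounds for signomials, using the arithmetic-geometric mean inequality or a supporting hyperplane according to the sign of each term. These devices underlie both [1] and our Lemma 1. We merge them by means of the Box-Cox family of transformations [9], which is monotone in its parameter.

The passage from a lower bound to stationarity is standard; see [10] for a survey. Our version follows the auxiliary function method of Della Pietra, Della Pietra, and Lafferty [11] and the argument of Razaviyayn, Hong, and Luo [12, Theorem 1]. The fact that a touching smooth bound automatically has the right gradient also appears in [12, Proposition 1]. We claim no novelty for this step, and we write it out because it takes only a few lines.

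The shortest proof we can assemble from earlier work uses [12] for the final step, but it still needs the three derivations of [1]. The new part of our proof is the replacement of these derivations by one inequality.

## III. System Model and Problem Formulation

In this section, we recall the optimization problem and the algorithm of [1]. Table I lists the main symbols.

**TABLE I: Table of Notations**

| Notation | Description |
|---|---|
| $N$, $L$ | Numbers of tiers and of rate levels |
| $\mathbf p$, $\mathbf q$ | Current and candidate transmission probabilities |
| $y_n$ | Throughput of tier $n$ per unit area |
| $\rho_{nl}$ | Share of $y_n$ due to the $l$th rate increment |
| $\beta$ | $1-\alpha$ |
| $\alpha'$ | $(N+1)(1-\alpha)$ |
| $b$ | $\min\{0,\alpha'\}$ |

### A. Multi-tier Network and Average Throughput

Tier $n$ is a Poisson bipolar process with intensity $\lambda_n$, power $P_n$, T-R distance $R_n$, and transmission probability $p_n$. The channels have Rayleigh fading and path loss exponent $\gamma>2$. The rate of a link rises by $a_l>0$ when its signal-to-interference ratio reaches the threshold $T_l>0$. In this model, the throughput of tier $n$ per unit area is [1, Eq. (9)]

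$$
y_n(\mathbf p)=\lambda_np_n\sum_{l=1}^La_l\,e^{-m_{nl}S(\mathbf p)},\qquad S(\mathbf p)=\sum_{j=1}^Nc_jp_j, \tag{1}
$$

where $c_j=\lambda_jP_j^{2/\gamma}$ and $m_{nl}=\pi R_n^2(T_l/P_n)^{2/\gamma}\,\Gamma(1-\frac2\gamma)\Gamma(1+\frac2\gamma)$. Formula (1) defines the objective. From here on, $\lambda_n$, $a_l$, $c_j$, and $m_{nl}$ may be any positive constants.

### B. Problem Statement

Fix $\alpha\ge0$ and let $\beta=1-\alpha$. Problem $\mathcal P$ is to maximize

$$
U(\mathbf p)=\begin{cases}\sum_{n}y_n(\mathbf p)^\beta/\beta, & \alpha\ne1,\\[2pt] \sum_n\log y_n(\mathbf p), & \alpha=1,\end{cases} \tag{2}
$$

over the box $\mathfrak P=\prod_n[p_{n,\min},p_{n,\max}]$, where $0<p_{n,\min}\le p_{n,\max}\le1$. A point $\mathbf p\in\mathfrak P$ is a KKT point if there are $\mu_n,\nu_n\ge0$ such that, for every $n$,

$$
\frac{\partial U}{\partial p_n}(\mathbf p)=\mu_n-\nu_n,\qquad \mu_n(p_{n,\max}-p_n)=\nu_n(p_n-p_{n,\min})=0. \tag{3}
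$$

*Remark:* The condition $p_{n,\min}>0$ is implicit in [1]. The bounds there are asserted on all of $\mathfrak P$ and contain logarithms or negative powers of $p_n$, and the experiments use $p_{n,\min}=10^{-6}$.

### C. MMTS Algorithm Description

Let $\alpha'=(N+1)\beta$. At the current point $\mathbf p$, write $y_n=y_n(\mathbf p)$ and define

$$
\rho_{nl}=\frac{a_le^{-m_{nl}S(\mathbf p)}}{\sum_{k}a_ke^{-m_{nk}S(\mathbf p)}},\qquad w_{nl}=y_n^\beta\rho_{nl}. \tag{4}
$$

Note that $\sum_l\rho_{nl}=1$. MMTS starts from any $\mathbf p^0\in\mathfrak P$. Given $\mathbf p=\mathbf p^t$, it takes $p_n^{t+1}$ to be the maximizer over $[p_{n,\min},p_{n,\max}]$ of

$$
H_n(x)=\begin{cases}
y_n^\beta\log x-c_nx\sum_{j,l}w_{jl}m_{jl}, & 0\le\alpha\le1,\\[6pt]
\dfrac1{\alpha'}\Big[y_n^\beta\,(x/p_n)^{\alpha'}+\sum_{j,l}w_{jl}\,e^{\alpha'm_{jl}c_n(p_n-x)}\Big], & \alpha>1.
\end{cases} \tag{5}
$$

Up to additive constants, these are the objectives (14), (21), and (28) of [1]. Indeed, the coefficients defined there in (11), (18), and (25) are

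$$
e_n=y_n^\beta,\qquad d_n=\sum_lw_{nl}m_{nl},\qquad r_n=y_n^\beta p_n^{-\alpha'},\qquad s_{jnl}=w_{jl}e^{\alpha'm_{jl}c_np_n},
$$

with $g_n=d_n$ when $\alpha=1$.

In both lines of (5), $H_n'$ is strictly decreasing on $(0,\infty)$. The maximizer is therefore the zero of $H_n'$, clipped to the interval. Algorithm 1 of [1] finds it in closed form for $\alpha\le1$ and by bisection for $\alpha>1$. As in [1], the convergence statement concerns the infinite sequence of exact maximizers.

## IV. A Single Lower Bound for All α

In this section, we bound the utility gain from below, and then show that MMTS maximizes this bound.

### A. Lower Bound on the Utility Gain

For real $s$ and $z$, let

$$
\psi_s(z)=\int_0^ze^{su}\,du,
$$

so that $\psi_0(z)=z$ and $\psi_s(z)=(e^{sz}-1)/s$ for $s\ne0$. We use three immediate properties.

- **(P1)** $\psi_s(z)$ is increasing in $z$, and it is concave in $z$ if $s\le0$.
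- **(P2)** $\psi_s(Kz)=K\psi_{Ks}(z)$ for $K>0$, by a change of variable.
- **(P3)** $\psi_s(z)$ is nondecreasing in $s$, since $\partial_s\psi_s(z)=\int_0^zue^{su}\,du\ge0$ for either sign of $z$.

Let $b=\min\{0,\alpha'\}$. For $\mathbf p,\mathbf q\in(0,\infty)^N$, define

$$
z_{nl0}=\log\frac{q_n}{p_n},\qquad z_{nlj}=m_{nl}c_j(p_j-q_j),\quad 1\le j\le N,
$$

and, with the weights (4) evaluated at $\mathbf p$,

$$
G(\mathbf q,\mathbf p)=\sum_{n=1}^N\sum_{l=1}^Lw_{nl}\sum_{j=0}^N\psi_b(z_{nlj}). \tag{6}
$$

The function $G$ is smooth in $(\mathbf q,\mathbf p)$, and $G(\mathbf p,\mathbf p)=0$.

*Lemma 1:* For all $\alpha\ge0$ and all $\mathbf p,\mathbf q\in(0,\infty)^N$,

$$
U(\mathbf q)-U(\mathbf p)\ge G(\mathbf q,\mathbf p). \tag{7}
$$

*Proof:* See Appendix A. ∎

### B. Tier Separation

*Lemma 2:* For every $t\ge0$, the iterate $\mathbf p^{t+1}$ maximizes $G(\cdot,\mathbf p^t)$ over $\mathfrak P$.

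*Proof:* Let $\mathbf p=\mathbf p^t$. Each term of (6) involves one coordinate of $\mathbf q$. Since $\sum_lw_{nl}=y_n^\beta$, the terms involving $q_n$ add up to

$$
y_n^\beta\,\psi_b\Big(\log\frac{q_n}{p_n}\Big)+\sum_{j,l}w_{jl}\,\psi_b\big(m_{jl}c_n(p_n-q_n)\big).
$$

We have $b=0$ for $\alpha\le1$ and $b=\alpha'$ for $\alpha>1$. Inserting the formula for $\psi_b$ gives $H_n(q_n)$ plus a term independent of $\mathbf q$. ∎

*Remark:* The exponent $b$ explains why the algorithm changes form at $\alpha=1$. Separating the tiers calls for an inequality $\psi_\beta(\sum_{j=0}^Nz_j)\ge\sum_{j=0}^N\psi_s(z_j)$ for all real $z_0,\dots,z_N$. Taking all $z_j$ equal and nonzero forces $s\le\alpha'$. Taking $z_0=-z_1\ne0$ and the others zero forces $s\le0$. Thus $b$ is the largest exponent that meets both requirements.

## V. Convergence of MMTS

In this section, we obtain [1, Theorem 6] from the two lemmas.

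*Theorem 3:* Let $\alpha\ge0$ and $0<p_{n,\min}\le p_{n,\max}\le1$ for all $n$. Let $\{\mathbf p^t\}$ be generated by MMTS, with exact maximization of (5), from any $\mathbf p^0\in\mathfrak P$. Then $U(\mathbf p^t)$ is nondecreasing and converges to the objective value of a KKT point of $\mathcal P$. More precisely, $\{\mathbf p^t\}$ has a limit point, and every limit point $\mathbf p^*$ is a KKT point with $U(\mathbf p^*)=\lim_tU(\mathbf p^t)$.

*Proof:* See Appendix B. ∎

*Remark:* The proof tolerates inexact bisection. It is enough that each iterate is feasible and that $G(\mathbf p^{t+1},\mathbf p^t)$ is nonnegative and within $\epsilon_t$ of $\max_{\mathbf q\in\mathfrak P}G(\mathbf q,\mathbf p^t)$, where $\epsilon_t\to0$. Monotonicity then follows directly from Lemma 1, and the extra term $\epsilon_t$ in (10) vanishes in the limit.

*Remark:* Like [1, Theorem 6], Theorem 3 asserts neither global optimality nor convergence of the whole sequence $\{\mathbf p^t\}$. The sufficient conditions for global optimality in [1, Theorems 7, 9, and 10] are separate results, which we neither use nor reprove.

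## VI. Conclusion

We have given a short proof that, for every $\alpha\ge0$ and positive minimum transmission probabilities, the utility under exact MMTS updates converges to that of a KKT point. Written in terms of throughput ratios, the three lower bounds behind the algorithm become one inequality. This inequality yields both the ascent of the utility and the gradient identity needed at a limit point.

## Appendix A: Proof of Lemma 1

Fix a tier $n$ and let $K=N+1$. Let $Z$ be a random variable that equals $z_{nlj}$ with probability $\rho_{nl}/K$, for $1\le l\le L$ and $0\le j\le N$. By (1), (4), and Jensen's inequality for the exponential function,

$$
Q:=\frac{y_n(\mathbf q)}{y_n(\mathbf p)}=\sum_{l=1}^L\rho_{nl}\exp\Big(\sum_{j=0}^Nz_{nlj}\Big)\ge e^{K\,\mathbb EZ}. \tag{8}
$$

Hence

$$
\psi_\beta(\log Q)\overset{(a)}{\ge}\psi_\beta(K\,\mathbb EZ)\overset{(b)}{=}K\psi_{\alpha'}(\mathbb EZ)\overset{(c)}{\ge}K\psi_b(\mathbb EZ)\overset{(d)}{\ge}K\,\mathbb E\psi_b(Z), \tag{9}
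$$

where (a) uses (8) and (P1), (b) is (P2), (c) uses (P3) and $b\le\alpha'$, and (d) is Jensen's inequality for $\psi_b$, which is concave because $b\le0$.

Multiply (9) by $y_n(\mathbf p)^\beta$. By (2), the left end becomes the $n$th summand of $U(\mathbf q)-U(\mathbf p)$, including when $\beta=0$. The right end becomes $\sum_lw_{nl}\sum_{j=0}^N\psi_b(z_{nlj})$. Summing over $n$ gives (7). ∎

## Appendix B: Proof of Theorem 3

By Lemmas 1 and 2, for every $\mathbf q\in\mathfrak P$,

$$
U(\mathbf p^{t+1})-U(\mathbf p^t)\ge G(\mathbf p^{t+1},\mathbf p^t)\ge G(\mathbf q,\mathbf p^t). \tag{10}
$$

The choice $\mathbf q=\mathbf p^t$ shows that $U(\mathbf p^t)$ is nondecreasing. Since $U$ is continuous on the compact set $\mathfrak P$, the sequence $U(\mathbf p^t)$ converges and $\{\mathbf p^t\}$ has a limit point. Every limit point $\mathbf p^*$ satisfies $U(\mathbf p^*)=\lim_tU(\mathbf p^t)$.

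The left-hand side of (10) tends to zero. Along a subsequence converging to $\mathbf p^*$, we therefore obtain

$$
G(\mathbf q,\mathbf p^*)\le0=G(\mathbf p^*,\mathbf p^*)\qquad\text{for all }\mathbf q\in\mathfrak P.
$$

Thus $\mathbf p^*$ maximizes $G(\cdot,\mathbf p^*)$ over the box. If $\mathbf v$ is the gradient of this function at $\mathbf p^*$, then $v_n\le0$ when $p_n^*<p_{n,\max}$, and $v_n\ge0$ when $p_n^*>p_{n,\min}$.

By Lemma 1, the smooth function $U-G(\cdot,\mathbf p^*)$ attains its minimum over the *open* set $(0,\infty)^N$ at $\mathbf p^*$. Its gradient vanishes there, so $\nabla U(\mathbf p^*)=\mathbf v$. Hence (3) holds at $\mathbf p^*$ with $\mu_n=\max\{v_n,0\}$ and $\nu_n=\max\{-v_n,0\}$. ∎
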